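\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EDD}{\mathrm{EDD}}

\title{Complexity and Delay of Mixture Methods for Online Detection of Small Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the mixture method of Marangoni-Simonsen and Xie for detecting an emerging community can be improved by changing its prior on the active edges. The network has $N$ nodes, the edge probabilities are fixed and known, and the community has $s=N^{o(1)}$ nodes. We allow any prior whose mixture likelihood ratio is evaluated by a circuit of $N^d$ additions and multiplications with nonnegative constants. Delay in excess of the first-order optimum is measured in units of $(\log N)/D$, where $D$ is the divergence per edge. As the average run length (ARL) tends to infinity, the original method has excess $2+o(1)$ when properly tuned, and we prove that every allowed prior has excess at least $\log\frac{d}{d-1}-o(1)$. For priors that activate few edges, a corresponding bound holds at moderate ARL, where the excess can dominate the delay. For integer $d$, a new Block Mixture method has excess at most $\frac1{d-1}+\frac2{s-1}+o(1)$. Hence, when $s\to\infty$, the complexity needed for excess $1/r$, $r=2,3,\dots$, is determined within a factor of order $\sqrt N$. For fixed $s$, we also show that a prior of complexity $o(N^s)$ that gives weight to every community must react to a false one. The bounds use no hardness conjecture. They do not cover data-dependent searches such as H-Mix.
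\end{abstract}

\section{Introduction}

Monitoring a network for a small group of nodes that start to interact unusually often calls for a procedure that is both quick to react and cheap to run. Marangoni-Simonsen and Xie \cite{MX} posed this as a sequential changepoint problem for Erd\H{o}s--R\'enyi graphs. Their Exhaustive Search (ES) examines every possible community. Their mixture method, which builds on \cite{XS}, averages the likelihood ratio over a prior that activates edges independently. The average factorizes and costs only $\mathcal O(N^2)$ operations, but the prior gives weight to {\it false communities}, which are sets of active edges that are not cliques. They answer this with a greedy search, the Hierarchical Mixture (H-Mix). This leaves open whether a better prior would have been enough.

Statistical results on the problem are either one-shot or sequential. The one-shot detection boundary for dense graphs is found in \cite{AV}. In the sequential setting, ES is first-order optimal when the network is fixed and the ARL grows \cite{XX}. Optimality of mixture rules is studied in \cite{Chan,FS} for parallel data streams without the clique structure.

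Computational lower bounds are either conditional or restricted to a model. Conditional ones, such as \cite{HWX}, assume that the planted clique problem is hard. Among restricted models, there are clique lower bounds for monotone Boolean circuits on random inputs \cite{Rossman,BM}. Closest to this paper are the bounds for monotone arithmetic circuits. Schnorr \cite{Schnorr} treated the sum over all cliques, and Komarath, Pandey and Rahul \cite{KPR} showed that the sum over all homomorphic copies of a fixed graph of treewidth $w$ has complexity $\Theta(N^{w+1})$. These results rule out a cheap prior that is uniform on communities. Their proofs, like those of \cite{JS}, use the fact that the circuit produces no unwanted term. Size bounds for approximating other distributions appear in \cite{MM,LC}. A useful prior, however, may put almost all of its mass on false communities, as the prior of \cite{MX} does. Its delay depends on how much mass remains on the true ones, and we know of no earlier bound that gives this exponent in terms of the complexity.

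In this paper, we bound that exponent from both sides. We assume fixed, known edge probabilities, a community of size $s=N^{o(1)}$, and a sufficiently long window. The contributions are as follows.
\begin{itemize}
\item Any mixture evaluated by a monotone arithmetic circuit of size $N^d$ has excess delay at least $(\log\frac d{d-1}-o(1))(\log N)/D$ in the limit of large ARL. For sparse priors, the resulting delay bound holds to first order already at moderate ARL.
\item For integer $d$, a Block Mixture (B-Mix) of complexity $\mathcal O(N^d)$ achieves the coefficient $\frac1{d-1}+\frac2{s-1}$. Thus, as $s\to\infty$, the excess delay of the original mixture can be divided by $2d-2$, but not by $2d-1$.
\item For fixed $s$, a prior of complexity $o(N^s)$ that gives weight to all communities also gives weight to a false community with the same number of edges. At complexity $o(N^3)$, this false community can be taken to be a forest.
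\end{itemize}

Section \ref{sec:form} sets up the problem. Section \ref{sec:methods} defines general mixtures and B-Mix. Section \ref{sec:theory} states the bounds, Section \ref{sec:ex} evaluates them in examples, and Section \ref{sec:con} lists open questions. All proofs are in the Appendix.

\section{Formulation}\label{sec:form}

We observe adjacency matrices $X_1,X_2,\dots$ on the nodes $[N]=\{1,\dots,N\}$. The entries $[X_t]_e$, indexed by the $M=\binom N2$ pairs $e$, are independent Bernoulli variables with mean $p_0$. After an unknown time $\kappa$, the edges in
\[
K_{\mathcal S}=\{e:e\subset\mathcal S\}
\]
become {\it active} and have mean $p_1$. The community $\mathcal S$ is unknown and has known size $s\ge3$. The constants $0<p_0<p_1<1$ are known. Write
\[
E=\binom s2,\qquad c_0=\log\frac{p_1}{p_0},\qquad c_1=\log\frac{1-p_1}{1-p_0},\qquad D=p_1c_0+(1-p_1)c_1 .
\]
Throughout, $s=N^{o(1)}$ and $N$ is large. Limits are as $N\to\infty$ unless stated otherwise, and $C$ denotes constants that depend only on $p_0,p_1$.

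The ARL and the expected detection delay of a stopping rule $T$ are
\[
\gamma=\EE^\infty\{T\},\qquad \EDD=\max_{\mathcal S}\,\sup_{\kappa\ge0}\EE^{\kappa}_{\mathcal S}\{T-\kappa\mid T>\kappa\}.
\]
When $\mathcal S$ is known, the optimal delay is $(\log\gamma)/(ED)$ to first order \cite{Lorden}. We therefore define the {\it excess delay}
\[
\Delta=\EDD-\frac{\log\gamma}{ED}.
\]

\section{Mixture methods for sequential community detection}\label{sec:methods}

For a hypothesized changepoint $0\le k<t$, an edge $e$ and an edge set $F$, let
\[
U^e_{k,t}=\sum_{m=k+1}^t\big(c_0[X_m]_e+c_1(1-[X_m]_e)\big),\qquad L_F(k,t)=\exp\sum_{e\in F}U^e_{k,t}.
\]

\subsection{General mixture method}

A {\it prior} is a probability distribution $\mu$ on edge sets with $\mu(\emptyset)<1$. It defines the statistic and stopping rule
\begin{equation}\label{eq:T}
Z_{k,t}=\sum_F\mu(F)L_F(k,t),\qquad T=\inf\Big\{t:\max_{t-m_1\le k<t}\log Z_{k,t}\ge b\Big\},
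\end{equation}
with threshold $b>0$. We always assume that the window is long:
\[
C_0(b+\log N)\le m_1\le\infty ,
\]
where $C_0$ is a sufficiently large constant depending on $p_0,p_1$.

If edges are active independently with probability $\alpha$, then $\log Z_{k,t}=\sum_eh(U^e_{k,t})$, where
\[
h(x)=\log(1-\alpha+\alpha e^x).
\]
This is the mixture method of \cite{MX}. Unless stated otherwise, we take its parameter to be the true fraction of active edges, $\alpha=E/M$.

A prior is {\it $A$-sparse}, for $A\ge1$, if
\[
\sum_F\mu(F)e^{|F|/A}\le2\qquad\text{and}\qquad\mu(\emptyset)\le\tfrac34 .
\]
The original mixture is $3E$-sparse, since for it these two quantities are at most $e^{2/3}$ and $e^{-E}$.

\subsection{Block Mixture method (B-Mix)}

Fix an integer $d\ge2$, and let $r=d-1$ and $J=\lceil s/r\rceil$. The B-Mix prior is sampled in three steps.
\begin{enumerate}
\item Draw a uniform $s$-subset of $[N]$. Cut it, in increasing order, into blocks $B_1,\dots,B_J$ of sizes $r_1=\dots=r_{J-1}=r$ and $r_J=s-(J-1)r$.
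\item Activate the edges inside each block.
\item Each block $B$ recruits each node $j\in[N]$ with $j>\max B$, independently with probability $1/N$. Activate all edges between $B$ and its recruits.
\end{enumerate}
Different blocks use different edges, because an edge belongs to the block containing its smaller endpoint. With $\alpha=1/N$ in $h$, define the block score
\[
\Phi(B)=\exp\Big\{\sum_{e\subset B}U^e_{k,t}+\sum_{j>\max B}h\Big(\sum_{i\in B}U^{\{i,j\}}_{k,t}\Big)\Big\}.
\]
Set $R_0(i)=1$ for $0\le i\le N$. For $1\le l\le J$, set $R_l(0)=0$ and
\begin{equation}\label{eq:dp}
R_l(i)=R_l(i-1)+\sum_{|B|=r_l,\ \max B=i}R_{l-1}(\min B-1)\,\Phi(B).
\end{equation}
Then $Z_{k,t}=R_J(N)/\binom Ns$.

\subsection{Complexity}

The statistic $Z_{k,t}$ is the value at $x_e=\exp U^e_{k,t}$ of the polynomial
\[
f_\mu(x)=\sum_F\mu(F)\prod_{e\in F}x_e .
\]
A {\it monotone circuit} starts from the variables $x_e$ and nonnegative constants. Each gate forms either a nonnegative linear combination of earlier values or the product of two of them. The {\it complexity} $\Gamma$ of $\mu$ is $M$ plus the least number of product gates in such a circuit for $f_\mu$. As in \cite{MX}, this is the cost for one pair $(k,t)$. Linear combinations are free, which only strengthens the lower bounds.

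The upper bounds in Table \ref{tab:main} count all operations. B-Mix computes $\mathcal O(N^r)$ scores at cost $\mathcal O(N)$ each, and \eqref{eq:dp} takes $\mathcal O(JN^r)$ more operations. The total is $\mathcal O(N^d)$.

\begin{table}[h]
\centering
\caption{Excess delay at large ARL, in units of $(\log N)/D$ and up to $o(1)$.}\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Method & Complexity & Excess delay\\ \hline
ES & $\mathcal O(N^s)$ & $\le 2/(s-1)$\\ \hline
Mixture of \cite{MX} & $\mathcal O(N^2)$ & $2$\\ \hline
B-Mix & $\mathcal O(N^d)$ & $\le 1/(d-1)+2/(s-1)$\\ \hline
Every mixture & $\le N^{d+o(1)}$ & $\ge\log(d/(d-1))$\\ \hline
\end{tabular}
\end{table}

\section{Theoretical analysis for mixture methods}\label{sec:theory}

The idea is to read a circuit as a machine that samples from its prior. A circuit of size $N^d$ has $N^d$ states, enough to remember about $d$ nodes. To produce a given clique, it must guess a node again whenever it has forgotten it, and each guess succeeds with probability about $1/N$. A guessed node can be joined only to nodes in memory, so about $E/d$ guesses are needed. This count is modeled on the input/output bounds of Hong and Kung \cite{HK}. A state may, however, hold partial or encoded information about many nodes. The proof therefore measures memory by conditional entropies and controls them with a potential function. This leads to
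\[
\rho(d)=\log\frac d{d-1},\qquad \frac1{d-1/2}<\rho(d)<\frac1{d-1}.
\]

\begin{thm}\label{thm:lower}
Fix a real $d\ge2$ and let $s=N^{o(1)}$. Let $\mu=\mu_N$ have complexity at most $N^{d+o(1)}$, and let $T$ be the long-window rule \eqref{eq:T}.

(a) For every $\epsilon>0$ and all sufficiently large $N$,
\[
\liminf_{b\to\infty}\Delta\ \ge\ (\rho(d)-\epsilon)\frac{\log N}{D}.
\]

(b) Suppose that $\mu$ is $A$-sparse with $A=N^{o(1)}$. For any thresholds whose ARL satisfies $\log\gamma/(A+\log\log N)\to\infty$,
\[
\EDD\ \ge\ (1-o(1))\left[\frac{\log\gamma}{ED}+\rho(d)\frac{\log N}{D}\right].
\]

For the mixture of \cite{MX}, $\rho(d)$ can be replaced by $2$: in (a) for every $\alpha\in(0,1)$, and in (b) for $\alpha=E/M$.
\end{thm}

\begin{thm}\label{thm:upper}
Fix an integer $d\ge2$. The B-Mix prior has complexity $\mathcal O(N^d)$ and is $5ds$-sparse. For every $b>0$, its long-window rule has $\gamma\ge e^b$ and
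\[
\EDD\le\frac b{ED}+\Big(\frac1{d-1}+\frac2{s-1}\Big)\frac{\log N}D+C .
\]
These two bounds also hold with coefficient $2$ for the original mixture, and with coefficient $2/(s-1)$ for ES at threshold $b+\log\binom Ns$.
\end{thm}

Let $s\to\infty$ and let $r\ge2$ be an integer. By Theorem \ref{thm:upper}, an excess delay of $(1/r+o(1))(\log N)/D$ is attained at complexity $\mathcal O(N^{r+1})$. Since $\rho(r+\frac12)>1/r$, no mixture of complexity $N^{r+1/2}$ attains it at large ARL.

The next result shows that the false communities observed in \cite{MX} cannot be removed by any cheap change of prior.

\begin{thm}\label{thm:false}
Fix integers $2\le d<s$. Suppose that $\mu$ has complexity $o(N^{d+1})$ and that $\mu(K_{\mathcal S})>0$ for every $s$-set $\mathcal S$. For large $N$, there is a graph $F$ with $E$ edges, treewidth at most $d-1$, and $\mu(F)>0$. If the edges of $F$ become active, the expected delay of \eqref{eq:T} is at most $b/(ED)+\mathcal O(1)$ as $b\to\infty$ with $N$ fixed.
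\end{thm}

This graph contains no clique on $d+1$ nodes, and for $d=2$ it is a forest. To first order, it raises the alarm as quickly as a true community. Taking $d=s-1$ shows that complexity of order $N^s$ is necessary to give weight to all communities and to no false one. The uniform prior on communities shows that this order is sufficient.

Theorem \ref{thm:lower} rests on the following bound on the prior mass, which is the main step.

\begin{prop}\label{prop:mass}
Fix $d\ge2$ and $\epsilon>0$. Let $s=N^{o(1)}$, and let $\mu$ have complexity at most $N^{d+o(1)}$. For large $N$ there is an $s$-set $\mathcal S$ such that
\[
\mu(H)\le N^{-(\rho(d)-\epsilon)|H|}\qquad\text{for every nonempty }H\subseteq K_{\mathcal S}.
\]
\end{prop}

To pass from mass to delay we use the next lemma. Its proof uses classical change-of-measure and repeated-test arguments \cite{Lorden,Pollak}. Part (ii) limits what can be gained by calibrating the threshold.

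\begin{lem}\label{lem:arl}
The rule \eqref{eq:T} has the following properties.

(i) $\gamma\ge e^b$.

(ii) Let $\mathcal F$ be a family of nonempty edge sets, each with at most $a$ edges. If $w=\mu(\mathcal F)\ge e^{-b}/N$, then $\gamma\le C(\log N)\,e^{b+ac_0}/w$.

(iii) Let $|F|=E$ and $\Lambda=\log(1/\mu(F))\le b+3E\log N$. If the edges of $F$ become active after time $\kappa$, then $\EE\{T-\kappa\mid T>\kappa\}\le(b+\Lambda)/(ED)+C$.
\end{lem}

\section{Examples}\label{sec:ex}

The numbers in this section are values of the asymptotic bounds, not simulation results. Table \ref{tab:ex} compares the two coefficients as $s\to\infty$. At the quadratic cost of the original method, the excess delay can be halved but cannot be divided by three.

\begin{table}[h]
\centering
\caption{Coefficient of $(\log N)/D$ at complexity $N^d$, as $s\to\infty$.}\label{tab:ex}
\begin{tabular}{|l|c|c|c|c|c|}\hline
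$d$ & 2 & 3 & 4 & 6 & 11\\ \hline
Lower bound & 0.693 & 0.405 & 0.288 & 0.182 & 0.095\\ \hline
B-Mix & 1 & 0.5 & 0.333 & 0.2 & 0.1\\ \hline
\end{tabular}
\end{table}

The excess can account for nearly the whole delay. Take $s=41$, require $\gamma\ge N$, and measure the total delay in units of $(\log N)/D$ as $N\to\infty$. ES needs at most $0.052$, and the original mixture needs about $2.001$. At complexity $\mathcal O(N^4)$, the cost quoted for H-Mix in \cite{MX}, B-Mix needs at most $0.385$. Every $o(\log N)$-sparse mixture of that complexity needs at least $0.288$.

If instead $s=\lceil\log\log N\rceil$, then ES has delay $o(\log N)$ under the same ARL constraint. Every $o(\log N)$-sparse mixture of polynomial complexity has delay $\Omega(\log N)$, so the ratio is unbounded.

\section{Conclusions and Future Work}\label{sec:con}

For small communities, better priors reduce the excess delay of the mixture method, but only in inverse proportion to the exponent of their monotone complexity. B-Mix nearly attains this limit when $s$ is large. Procedures that choose which subsets to examine from the data, including H-Mix, are outside the model.

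The exact coefficient between $\log\frac d{d-1}$ and $\frac1{d-1}$ remains open. So do communities of polynomial size and the case of non-sparse priors at moderate ARL.

\appendix

\subsection{Proof of Proposition \ref{prop:mass}}

{\it Step 1: a circuit as a branching process.}
Take a circuit for $f_\mu$ that attains the complexity $\Gamma$. For a polynomial $f$ write $f^+=f-f(0)$. The {\it states} are the inputs $e$, together with the product gates $g=f_1f_2$ for which $f_1^+f_2^+\ne0$. There are at most $\Gamma$ states. Put $q_e=x_e$, and let $q_g$ be $f_1^+f_2^+$ scaled so that its coefficients sum to one. We have
\[
(f_1f_2)^+=f_1^+f_2^++f_1(0)f_2^++f_2(0)f_1^+ .
\]
By induction, if a gate computes $f$, then $f^+$ is a nonnegative combination of the $q_g$ over states at or before that gate. Hence
\[
f_\mu^+=\sum_g\pi(g)q_g,\qquad q_g=\Big(\sum_{g'}P_0(g,g')q_{g'}\Big)\Big(\sum_{g'}P_1(g,g')q_{g'}\Big)
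\]
for product states $g$. Here $\pi\ge0$ has mass at most one, and $P_0(g,\cdot)$ and $P_1(g,\cdot)$ are probability distributions on earlier states. Set both to zero when $g$ is an input.

Give an ordered binary tree with a state $g_u$ at each node $u$ the weight
\begin{equation}\label{eq:weight}
\pi(g_{\rm root})\prod_{u\to c}P_c(g_u,g_c).
\end{equation}
The product is over parent--child pairs, and $P_c$ is $P_0$ for a left child and $P_1$ for a right child. Expanding the recursion shows that $\mu(H)$, for $H\neq\emptyset$, is the total weight of the trees whose leaf states are the edges of $H$, each occurring once. Since $f_\mu$ is multilinear, a tree of positive weight whose leaves are all inputs has distinct leaf states.

{\it Step 2: one tree shape.}
Fix disjoint sets $V_1,\dots,V_s\subset[N]$ of size $n=\lfloor N/s\rfloor$. Each $v\in V=V_1\times\dots\times V_s$ specifies a community.

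A {\it shape} $\sigma$ is an ordered binary tree in which some leaves carry distinct labels $\{i,j\}\subset[s]$ and the other leaves are blank. Let $W^\pi_\sigma(v)$ be the sum of \eqref{eq:weight} over all assignments of states to $\sigma$ in which each leaf labelled $\{i,j\}$ has state $\{v_i,v_j\}$. Blank leaves are unconstrained. This definition applies to any nonnegative $\pi$ of mass at most one.

\begin{lem}\label{lem:entropy}
Let $\delta>0$, $d'>1$ and $d'\ge\delta+\log_n\Gamma$. If $\sigma$ has $\ell$ labelled leaves, then the fraction of $v\in V$ with
\[
W^\pi_\sigma(v)>n^{\delta-\rho(d')\ell}
\]
is less than $n^{-\delta}$.
\end{lem}

\begin{proof}
Write $\rho=\rho(d')$ and $W=W_\sigma^\pi$. Suppose the fraction is at least $n^{-\delta}$, and draw $v$ uniformly from these vectors. Given $v$, draw an admissible assignment $(g_u)$ with probability equal to its weight divided by $W(v)$. Add a parent $o$ above the root, with a constant state and transition kernel $\pi$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are taken to base $n$.

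Given $v$, the law of the states is a product of factors on the edges and nodes of the tree, so the states form a Markov chain down the tree. Therefore
\[
\frac1{W(v)}=\prod_{u\to c}\frac{\PP(g_c\mid g_u,v)}{P_c(g_u,g_c)} .
\]
Each $P_c(g,\cdot)$ has mass at most one. Taking expected logarithms and applying Gibbs' inequality gives
\begin{equation}\label{eq:info}
\sum_{u\to c}\mathsf I(v;g_c\mid g_u)\le\EE\log_n\frac1{W(v)}<\rho\ell-\delta .
\end{equation}

For each node $u$, define $y^u\in[0,1]^s$ by
\[
y_i^u=1-\mathsf H(v_i\mid v_{<i},g_u),\qquad v_{<i}=(v_1,\dots,v_{i-1}).
\]
These vectors have three properties.
\begin{enumerate}
\item By the chain rule, $\sum_iy_i^u=s-\mathsf H(v\mid g_u)\le\delta+\mathsf H(g_u)\le d'$. At $o$ the sum is at most $\delta$.
\item At a leaf labelled $\{i,j\}$, the state determines $v_i$ and $v_j$. Hence $y_i^u=y_j^u=1$.
\item Conditioning reduces entropy, so $y_i^c-y_i^u\le\mathsf I(v_i;g_c\mid v_{<i},g_u)$ for $u\to c$. The right side is nonnegative, and summing gives
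\begin{equation}\label{eq:load}
\sum_i(y_i^c-y_i^u)_+\le\mathsf I(v;g_c\mid g_u).
\end{equation}
\end{enumerate}

Now define
\[
\phi(z)=\frac1\rho\log\frac{d'}{d'-z},\qquad \psi_{ij}(y)=\phi(y_i)\phi(y_j).
\]
The function $\phi$ is increasing and convex, with $\phi(0)=0$ and $\phi(1)=1$. Thus $\phi(z)\le z$ on $[0,1]$. On the convex set $\mathcal Y=\{y\in[0,1]^s:\sum_iy_i\le d'\}$ it follows that
\[
\frac{\partial}{\partial y_i}\sum_{j<l}\psi_{jl}(y)=\frac{\sum_{j\ne i}\phi(y_j)}{\rho\,(d'-y_i)}\le\frac1\rho .
\]
For $y,y'\in\mathcal Y$, let $y\wedge y'$ be their coordinatewise minimum. Monotonicity of $\psi_{ij}$, followed by integration along the segment from $y\wedge y'$ to $y'$, gives
\begin{equation}\label{eq:pot}
\sum_{i<j}\big(\psi_{ij}(y')-\psi_{ij}(y)\big)_+\le\sum_{i<j}\big(\psi_{ij}(y')-\psi_{ij}(y\wedge y')\big)\le\frac1\rho\sum_i(y_i'-y_i)_+ .
\end{equation}

Follow the sequence $0,y^o,y^{\rm root},\dots$ down to the leaf labelled $\{i,j\}$. Along it, $\psi_{ij}$ goes from $0$ to $1$, so its positive increments sum to at least one. The $\ell$ labels are distinct. Summing over them and using \eqref{eq:pot} and \eqref{eq:load}, we get
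\[
\rho\ell\le\delta+\sum_{u\to c}\mathsf I(v;g_c\mid g_u).
\]
This contradicts \eqref{eq:info}.
\end{proof}

{\it Step 3: all shapes.}
We may assume $\epsilon<\rho(d)$. Choose a constant $\delta>0$ and an integer $m\ge2$ such that, with $d'=d+2\delta$,
\[
\rho(d')-\delta-d'/m\ge\rho(d)-\epsilon/2 .
\]
Since $n=N^{1-o(1)}$, we have $\Gamma n^\delta\le n^{d'}$ for large $N$.

There are at most $(4(E+1))^l$ shapes with $l$ leaves, and hence $N^{o(1)}$ shapes with at most $2m$ leaves. By Lemma \ref{lem:entropy} and a union bound, there is a $v$ such that
\begin{equation}\label{eq:small}
W_\sigma(v)\le n^{\delta-\rho(d')\ell}
\end{equation}
for all these shapes, both when the root measure is $\pi$ and when it is uniform on the states. Let $\mathcal S=\{v_1,\dots,v_s\}$.

Let $H\subseteq K_{\mathcal S}$ have $\ell\ge1$ edges. Then $\mu(H)$ is a sum of $W^\pi_\sigma(v)$ over at most $(4E)^\ell$ shapes, each with $\ell$ labelled leaves and no blank ones.

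Cut such a shape into pieces as follows. While it has more than $2m$ leaves, descend from the root, always to the child with more leaves, until the subtree has at most $2m$ leaves. That subtree has more than $m$ leaves. Remove it and put a blank leaf in its place. Each removal lowers the number of leaves by at least $m$, so there are $j\le\ell/m$ removals. The resulting $j+1$ pieces partition the labels.

Sum out the states of the pieces in their order of removal. Whatever its root state, a removed piece contributes at most $\Gamma$ times its value under the uniform root measure. By \eqref{eq:small},
\[
W_\sigma^\pi(v)\le\Gamma^jn^{(j+1)\delta-\rho(d')\ell}\le n^{-(\rho(d')-\delta-d'/m)\ell}.
\]
Therefore $\mu(H)\le\big(4E\,n^{-(\rho(d)-\epsilon/2)}\big)^\ell\le N^{-(\rho(d)-\epsilon)\ell}$ for large $N$. \qed

\subsection{Proof of Lemma \ref{lem:arl}}

(i) Under $\PP^\infty$, the process $\sum_{k<t}Z_{k,t}-t$ is a martingale with mean zero. The sum is at least $e^b$ at time $T$. If $\gamma<\infty$, optional stopping and Fatou's lemma give $\gamma\ge e^b$.

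(ii) Let
\[
Y_t=\frac1w\sum_{F\in\mathcal F}\mu(F)L_F(0,t).
\]
This is the likelihood ratio of a mixture law $\mathbb Q$ with respect to $\PP^\infty$. Put $\beta=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}<1$. Subadditivity of the square root gives
\begin{equation}\label{eq:hell}
\EE^\infty\sqrt{Y_t}\le\min\{1,(1+\beta^t)^M-1\}\le2M\beta^t .
\end{equation}

Let $B=e^b/w\le Ne^{2b}$ and $m=\lceil C_0(b+\log N)\rceil\le m_1$. Let $\tau$ be the first $t\ge1$ at which $Y_t\ge B$, $Y_t\le\frac12$ or $t=m$. By change of measure, $\mathbb Q(Y_\tau\le\frac12)\le\frac12$. For $C_0$ large, \eqref{eq:hell} gives
\[
\mathbb Q(Y_m<B)\le\sqrt B\,\EE^\infty\sqrt{Y_m}\le\tfrac14 .
\]
Thus $\mathbb Q(Y_\tau\ge B)\ge\frac14$. Since $Y_\tau\le Be^{ac_0}$,
\[
\PP^\infty(Y_\tau\ge B)\ge\frac{e^{-ac_0}}{4B}.
\]
Also $\EE^\infty\tau\le\sum_{t\ge0}\PP^\infty(Y_t>\frac12)\le C\log N$, again by \eqref{eq:hell}.

Repeat this test on fresh observations until it ends with $Y_\tau\ge B$. By then $T$ has stopped. Wald's identity gives $\gamma\le\EE^\infty\tau/\PP^\infty(Y_\tau\ge B)$, which proves (ii).

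(iii) Let $\tau$ be the first $t$ with $\log L_F(\kappa,\kappa+t)\ge b+\Lambda$. The increments have mean $ED$ and are at most $Ec_0$. By Wald's identity,
\[
\EE\tau\le\frac{b+\Lambda}{ED}+\frac{c_0}D .
\]
If $\tau\le m_1$, then $T\le\kappa+\tau$. This settles the case $m_1=\infty$.

For finite $m_1$ and $C_0\ge6/D$, we have $(b+\Lambda)/(ED)\le m_1/2$. Hoeffding's inequality then gives $\PP(\tau>m_1)\le e^{-m_1/C}$. Restart the test after every $m_1$ unsuccessful steps. The expected total time is at most $\EE\tau/(1-e^{-m_1/C})$, which exceeds $\EE\tau$ by at most a constant. All these tests are independent of the event $\{T>\kappa\}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We bound the delay at $\kappa=0$, and we may assume $0<\epsilon<\min\{\rho(d),1/2\}$.

(a) Fix $N$ and $\mathcal S$, and let $b\to\infty$. For $F\ne K_{\mathcal S}$, the increments of $\log L_F$ are bounded and have mean less than $ED$. Choose $\eta>0$ small and set $t_0=\lceil(1+\eta)b/(ED)\rceil$. By Hoeffding's inequality, except with probability exponentially small in $b$,
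\[
L_F(k,t)<e^b/2\qquad\text{for all }F\ne K_{\mathcal S}\text{ and all }k<t\le t_0 .
\]
On this event $T\ge\min\{T',t_0\}$, where
\[
T'=\inf\Big\{t:\ \mu(K_{\mathcal S})\max_{k<t}L_{K_{\mathcal S}}(k,t)\ge e^b/2\Big\}.
\]
Thus $\EDD\ge\EE^0_{\mathcal S}\min\{T',t_0\}-o(1)$.

If $\mu(K_{\mathcal S})=0$ for some $\mathcal S$, this gives $\EDD\ge t_0-o(1)$. Lemma \ref{lem:arl}(ii), applied to all nonempty edge sets, gives $\log\gamma\le b+\mathcal O(1)$. Hence $\Delta\to\infty$, and we are done.

Otherwise, Hoeffding's inequality shows that $\PP^0_{\mathcal S}(T'>t)$ is exponentially small in $t$ for $t\ge t_0$. So $\EDD\ge\EE^0_{\mathcal S}T'-o(1)$. Under $\PP^0_{\mathcal S}$, the process $1/L_{K_{\mathcal S}}(0,k)$ is a martingale with mean one. The maximal inequality gives $\EE^0_{\mathcal S}\sup_k\{-\log L_{K_{\mathcal S}}(0,k)\}\le1$. By Wald's identity,
\[
ED\ \EE^0_{\mathcal S}T'=\EE^0_{\mathcal S}\log L_{K_{\mathcal S}}(0,T')\ge b-\log(2\mu(K_{\mathcal S}))-1 .
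\]
Now apply Lemma \ref{lem:arl}(ii) to the sets with exactly $E$ edges, whose mass $w$ is positive. We obtain
\begin{equation}\label{eq:second}
\liminf_{b\to\infty}\Delta\ge\frac1{ED}\Big(\log\frac w{\mu(K_{\mathcal S})}-Ec_0-\log(C\log N)\Big).
\end{equation}

The ratio $\mu(K_{\mathcal S})/w$ is the mass of $K_{\mathcal S}$ under $\mu$ conditioned on $|F|=E$. This conditional prior has complexity at most $(E+1)^2\Gamma\le N^{d+o(1)}$, since one can compute the homogeneous parts of degrees $0,\dots,E$ at every gate. Proposition \ref{prop:mass}, used with $\epsilon/2$, gives an $\mathcal S$ with
\[
\log\frac w{\mu(K_{\mathcal S})}\ge(\rho(d)-\epsilon/2)E\log N .
\]
Substituting in \eqref{eq:second} proves (a).

(b) By sparsity and Markov's inequality, $\mu\{1\le|F|\le3A\}\ge\frac14-2e^{-3}>\frac17$. Lemma \ref{lem:arl}(ii) yields
\[
b\ge\log\gamma-\mathcal O(A+\log\log N)=(1-o(1))\log\gamma .
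\]
In particular, $b/\log\log N\to\infty$.

Let $\nu$ be the prior with polynomial $f_\mu(\mathbf 1+x/A)/f_\mu(\mathbf 1+\mathbf 1/A)$, where $\mathbf 1$ is the all-ones vector. Its complexity is at most $\Gamma$. The denominator is at most $2$ by sparsity, so
\[
\mu\{F:F\supseteq H\}\le2A^{|H|}\nu(H).
\]
Apply Proposition \ref{prop:mass} to $\nu$ with $\epsilon/2$. Since $A=N^{o(1)}$, we obtain an $\mathcal S$ such that
\begin{equation}\label{eq:spread}
\mu\{F:F\supseteq H\}\le e^{-\lambda|H|}\quad\text{for all }H\subseteq K_{\mathcal S},\qquad \lambda=(\rho(d)-\epsilon)\log N .
\end{equation}

Set $t_0=\lfloor(1-2\epsilon)(b/E+\lambda)/D\rfloor$ and $\theta=(1+\epsilon)t_0D$. Then
\[
\theta-\lambda\le(1-\epsilon)b/E-\epsilon\lambda .
\]
Consider the event that $U^e_{k,t}\le\theta$ for all $e\in K_{\mathcal S}$ and all $k<t\le t_0$. By Hoeffding's inequality, it fails with probability at most $Et_0^2e^{-\epsilon^2t_0/C}$. This tends to zero, because $t_0=\Omega(\log N)$ and $E=N^{o(1)}$. On this event,
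\[
Z_{k,t}\le\sum_F\mu(F)\,e^{\theta|F\cap K_{\mathcal S}|}\,L_{F\setminus K_{\mathcal S}}(k,t).
\]
Each $L_{F\setminus K_{\mathcal S}}$ has mean one. By \eqref{eq:spread}, the mean of the right side is at most
\[
\sum_{H\subseteq K_{\mathcal S}}e^{(\theta-\lambda)|H|}=(1+e^{\theta-\lambda})^E\le e^{(1-\epsilon)b}(1+e^{-\epsilon\lambda})^E=(1+o(1))e^{(1-\epsilon)b}.
\]
Markov's inequality and a union bound over $(k,t)$ give
\[
\PP^0_{\mathcal S}(T\le t_0)\le o(1)+2t_0^2e^{-\epsilon b}.
\]
This tends to zero, because $t_0=\mathcal O(b+\log N)$ and $b/\log\log N\to\infty$. Hence $\EDD\ge(1-o(1))t_0$. Letting $\epsilon\downarrow0$ proves (b).

Finally, consider the mixture of \cite{MX}. For every $\alpha$, we have $w/\mu(K_{\mathcal S})=\binom ME\ge(M/E)^E$ in \eqref{eq:second}. For $\alpha=E/M$, the bound \eqref{eq:spread} holds with $\lambda=\log(M/E)$. Since $\log(M/E)=(2-o(1))\log N$, both parts hold with coefficient $2$. \qed

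\subsection{Proof of Theorem \ref{thm:upper}}

The complexity was computed in Section \ref{sec:methods}. Under the B-Mix prior, $|F|$ is stochastically at most $rs+r\,\mathrm{Bin}(Ns,1/N)$. For $A=5ds$ this gives
\[
\EE e^{|F|/A}\le\exp\{rs/A+s(e^{r/A}-1)\}\le e^{3/5}<2 .
\]
If $r\ge2$, the first block contains an edge, so $\mu(\emptyset)=0$. If $r=1$, the number of possible recruitments is symmetric about its mean $s(N-1)/2\ge N$. Hence $\mu(\emptyset)\le(1+e^{-1})/2<3/4$. This proves sparsity.

The prior produces $K_{\mathcal S}$ whenever it draws $\mathcal S$ and each block recruits exactly the later nodes of $\mathcal S$. Each such recruitment supplies $r$ edges, so there are at most $E/r$ of them. Thus
\[
\mu(K_{\mathcal S})\ge\binom Ns^{-1}N^{-E/r}(1-1/N)^{Ns}\ge4^{-s}N^{-s-E/r}.
\]
Since $s/E=2/(s-1)\le1$, parts (i) and (iii) of Lemma \ref{lem:arl} give the stated bounds.

For the original mixture,
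\[
\log\frac1{\mu(K_{\mathcal S})}=E\log\frac ME+(M-E)\log\frac M{M-E}\le2E\log N+E ,
\]
and the same lemma applies.

ES at threshold $b+\log\binom Ns$ never stops before the mixture that is uniform on communities and has threshold $b$. So its ARL is at least $e^b$. The proof of Lemma \ref{lem:arl}(iii) applies to ES unchanged, with $\Lambda=\log\binom Ns\le s\log N$. \qed

\subsection{Proof of Theorem \ref{thm:false}}

We splice together trees of different communities. Splicing of parse trees is the classical device of \cite{JS}, and its connection with treewidth is from \cite{KPR}. The counting step is the sunflower argument of Erd\H{o}s and Rado \cite{ER}.

Use the notation of Steps 1 and 2. For each $v\in V$, choose a tree of positive weight for the clique on $\{v_1,\dots,v_s\}$. Since $s$ is fixed, a set $V'$ of $\Omega(n^s)$ vectors share one shape $\sigma$. This shape has $2E-1$ nodes. Let $g_u(v)$ be the state at node $u$ in the tree of $v$.

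Put $p=2Es$. A {\it sunflower with kernel} $I\subset[s]$, where $|I|\le d$, consists of $p$ vectors that agree on $I$ and differ pairwise in every other coordinate. Call $v$ {\it flexible at $u$} if the current set $V'$ contains a sunflower whose members agree with $v$ on the kernel and have state $g_u(v)$ at $u$. While some $v\in V'$ is not flexible at some $u$, delete $v$ and charge it to the pair $(u,g_u(v))$.

The vectors charged to one pair contain no sunflower, since its first deleted member would have been flexible. To count them, fix at most $d$ coordinates and their values. Among the charged vectors with these values, take a maximal family that differs pairwise in every remaining coordinate. It has fewer than $p$ members. Every charged vector with these values agrees with one of them in a further coordinate, which leaves at most $ps$ choices for that coordinate and its value. After $d+1$ rounds, we see that at most $(ps)^{d+1}n^{s-d-1}$ vectors are charged to the pair. The total number of deletions is therefore $\mathcal O(\Gamma n^{s-d-1})=o(n^s)$. The process ends with a nonempty set whose members are flexible at every node.

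Now assign a surviving vector $v^u$ to each node of $\sigma$, from the root downward. The root vector is arbitrary. Given $v^u$, take a sunflower that witnesses its flexibility at $u$. Let $I_u$ be the kernel, and let $B_u=\{v_i^u:i\in I_u\}$. For each child $c$ in turn, let $v^c$ be a member of this sunflower whose coordinates outside $I_u$ occur in no vector assigned so far. Such a member exists, because fewer than $2E$ vectors have been assigned and each excludes at most $s$ members.

Give node $u$ the state $g_u(v^u)$. For a child $c$ of $u$, we have $g_u(v^u)=g_u(v^c)$, so the transition from $u$ to $c$ occurs in the tree of $v^c$. The new tree therefore has positive weight. By Step 1, its $E$ leaves are distinct edges, and they form a graph $F$ with $\mu(F)>0$.

The sets $B_u$ form a tree decomposition of $F$. At a leaf labelled $\{i,j\}$, the state determines coordinates $i$ and $j$, so $i,j\in I_u$ and the edge lies in $B_u$. A vertex of $B_c$ either appeared first in $v^c$ or belongs to the set of the parent of $c$, so the sets containing a given vertex form a connected subtree. Since $|B_u|\le d$, the treewidth of $F$ is at most $d-1$. The delay bound follows from Lemma \ref{lem:arl}(iii). \qed

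\begin{thebibliography}{99}
\bibitem{MX} D. Marangoni-Simonsen and Y. Xie, ``Sequential changepoint approach for online community detection,'' {\it IEEE Signal Process. Lett.}, vol. 22, pp. 1035--1039, 2015; arXiv:1407.5978.
\bibitem{XS} Y. Xie and D. Siegmund, ``Sequential multi-sensor change-point detection,'' {\it Ann. Statist.}, vol. 41, 2013.
\bibitem{AV} E. Arias-Castro and N. Verzelen, ``Community detection in dense random networks,'' {\it Ann. Statist.}, vol. 42, 2014.
\bibitem{XX} L. Xie and Y. Xie, ``Optimality of graph scanning statistic for online community detection,'' arXiv:2102.05821, 2021.
\bibitem{Chan} H. P. Chan, ``Optimal sequential detection in multi-stream data,'' {\it Ann. Statist.}, vol. 45, 2017.
\bibitem{FS} G. Fellouris and G. Sokolov, ``Second-order asymptotic optimality in multisensor sequential change detection,'' {\it IEEE Trans. Inf. Theory}, vol. 62, 2016.
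\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu, ``Computational lower bounds for community detection on random graphs,'' in {\it Proc. COLT}, 2015.
\bibitem{Rossman} B. Rossman, ``The monotone complexity of $k$-clique on random graphs,'' {\it SIAM J. Comput.}, vol. 43, 2014.
\bibitem{BM} J. B{\l}asiok and L. Meierh\"ofer, ``Hardness of clique approximation for monotone circuits,'' arXiv:2501.09545, 2025.
\bibitem{Schnorr} C. P. Schnorr, ``A lower bound on the number of additions in monotone computations,'' {\it Theoret. Comput. Sci.}, vol. 2, 1976.
\bibitem{KPR} B. Komarath, A. Pandey, and C. S. Rahul, ``Graph homomorphism polynomials: algorithms and complexity,'' arXiv:2011.04778, 2020.
\bibitem{JS} M. Jerrum and M. Snir, ``Some exact complexity results for straight-line computations over semirings,'' {\it J. ACM}, vol. 29, 1982.
\bibitem{MM} J. Martens and V. Medabalimi, ``On the expressive efficiency of sum product networks,'' arXiv:1411.7717, 2014.
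\bibitem{LC} J. Leland and Y. Choi, ``On the hardness of approximating distributions with tractable probabilistic models,'' arXiv:2506.01281, 2025.
\bibitem{Lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' {\it Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{HK} J.-W. Hong and H. T. Kung, ``I/O complexity: the red-blue pebble game,'' in {\it Proc. STOC}, 1981.
\bibitem{Pollak} M. Pollak, ``Average run lengths of an optimal method of detecting a change in distribution,'' {\it Ann. Statist.}, vol. 15, 1987.
\bibitem{ER} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' {\it J. London Math. Soc.}, vol. 35, 1960.
\end{thebibliography}

\end{document}
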